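# A Short Proof of the Residual Energy Guarantee for AMREST Data-Gathering Trees

Claude

*Autonomous unpublished manuscript*

We revisit the performance guarantee of AMREST, the algorithm of Yu and Baek for building a data-gathering tree with large minimum residual energy. For link costs in $[\alpha,\beta]$ with $\alpha>0$, they proved that the optimality gap is at most $2\beta+\alpha+(\beta-\alpha)\Delta(G)+I_{\max}-I_{\min}$. Here $\Delta(G)$ is the maximum degree of the network, and $I_{\max}-I_{\min}$ is the spread of the initial energies. We give a short, self-contained proof. Deleting nodes one at a time from the output tree and from an optimal tree reduces the analysis to an energy comparison at a single node, with no auxiliary trees and no averaging. The same proof shows that, with at least two source nodes, the gap of the output tree $T$ is less than $2\beta+(\beta-\alpha)\Delta(T)$, whatever the initial energies are.

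CCS Concepts: • **Networks → Sensor networks**; • **Theory of computation → Approximation algorithms analysis**

Additional Key Words and Phrases: Data gathering, residual energy, Steiner trees, local search

## 1 INTRODUCTION

This article concerns the analysis of data-gathering trees in Wireless Sensor Networks (WSNs). When a WSN collects data with a sparse sensing matrix, only some sensors, the *source nodes*, report in a given round. They must be connected by a tree, and each node of the tree spends energy on its incident links. Yu and Baek (2017) sought the tree that maximizes the minimum residual energy, and proposed a local search algorithm named Approximately Maximum min-Residual Energy Steiner Tree (AMREST). Their main result, Theorem 5.1 of their paper, bounds its optimality gap. Our aim is a simpler proof of that theorem.

The method behind AMREST is due to Fürer and Raghavachari (1994), who approximated the minimum-degree Steiner tree to within one. Their search ends with a set of high-degree nodes whose removal separates the terminals into many components. Every competing tree must then have a large degree somewhere in this set. For a concise statement of the separation property, see Duan and Pettie (2020, Theorem 3.2). Buragohain et al. (2005) applied the method to sensors with unequal batteries, encoding node-dependent degree bounds by pendant nodes. Wu et al. (2010) adapted the local search directly to network lifetime. More recently, Bhattacharya et al. (2026) gave a compact version of the counting argument and a faster algorithm, which also handles node-dependent bounds. These last three works, however, concern spanning trees without link-dependent costs. In a spanning tree every component contains a terminal. In a Steiner tree some components may contain none, and a competing tree need not visit them.

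Yu and Baek (2017, Appendixes D and E) handle the weighted Steiner case in four stages:

1. They replace the components without source nodes by hypothetical edges and count degrees in the resulting tree.
2. They introduce a second optimal tree, for a subgraph of the network, and bound a degree sum in it.
3. They convert these counts into energy estimates by averaging over two different node sets. This is where the term $I_{\max}-I_{\min}$ arises.
4. They return to the original optimum by a case analysis.

We know of no other proof of their theorem.

**Contributions:** We keep the separating set of Fürer and Raghavachari and their idea of counting components. From Yu and Baek we keep the notion of a source component and the estimate for nodes outside the tree. The simplification comes from two changes. First, we delete the separating nodes *from the root downward*. Each branch is then intact when it is cut off, so it contains a source node, and components without source nodes need no treatment. Second, we compare the two trees *at the same node*, so that its initial energy cancels. Both auxiliary trees, the degree sums, and the averaging disappear. What remains is one elementary lemma and two one-line inequalities, and the resulting bound is stronger than the original.

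**Paper Organization:** Section 2 fixes the model, and Section 3 recalls AMREST. Section 4 states the guarantee and discusses its sharpness. Section 5 gives closing remarks. The whole proof of the guarantee is in Appendixes A and B.

## 2 PROBLEM FORMULATION

We use the model of Yu and Baek (2017). The network is a connected graph $G=(V,L)$ with edge weights $w:L\to[\alpha,\beta]$, where $0<\alpha\le\beta$. Node $v$ has initial energy $I(v)$, which is finite except at the sink $v_1$. A set $S\subseteq V$ of source nodes is given. A tree is made to reach the sink by counting the sink in $S$, although our proof does not depend on this convention. Table 1 lists the remaining notation.

Table 1. Notations

| Symbol | Meaning |
|---|---|
| $V_H,\ L_H$ | Nodes and edges of a graph $H$ |
| $H-U$ | $H$ with the nodes of $U$ and their incident edges deleted |
| $L_v$ | Edges of $G$ at node $v$ |
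| $l_v^\dagger$ | A heaviest edge in $L_v$ |
| $D(H,v)$ | Degree of $v$ in $H$, taken to be $0$ if $v\notin V_H$ |
| $\Delta(H)$ | Maximum degree of $H$ |
| $\mathcal T(S)$ | Trees in $G$ that contain $S$ and have all their leaves in $S$ |
| $I_{\max},\ I_{\min}$ | Largest and smallest initial energy |

The residual energy of a node $v$ of a tree $T$ is

$$E(T,v)=I(v)-\sum_{l\in L_T\cap L_v}w(l),$$

and the problem is

$$(\mathbf P)\qquad \underset{T\in\mathcal T(S)}{\text{maximize}}\quad R(T):=\min_{v\in V_T}E(T,v).$$

Let $T^*$ denote an optimal tree. If $|S|=1$, there is only one feasible tree and nothing to prove. We therefore assume $|S|\ge2$ throughout. Then every node of a tree $T\in\mathcal T(S)$ has degree at least one in $T$, and $R(T)$ is finite.

## 3 THE AMREST ALGORITHM

The definitions and the algorithm in this section are those of Yu and Baek (2017, Section 4).

### 3.1 Basic Notions

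Fix a tree $T\in\mathcal T(S)$.

- A node $v\in V_T$ is a *bottleneck* node if $E(T,v)<R(T)+w(l_v^\dagger)$. It is *safe* if $E(T,v)\ge R(T)+2w(l_v^\dagger)$. The other nodes of $T$ are *pseudo-bottleneck* nodes.
- A node $v\notin V_T$ is a *candidate* if $I(v)\ge R(T)+3w(l_v^\dagger)$.
- A path $p$ in $G$ is *valid* if its endpoints are nonbottleneck nodes of $T$ and its intermediate nodes, if any, are candidates. We write $T(p)$ for the path in $T$ with the same endpoints.

### 3.2 Outline

AMREST starts from a spanning tree $T$ of $G$ and proceeds as follows.

**Step 1 (Prune).** Delete nonsource leaves of $T$ until none is left.

**Step 2 (Form a forest).** Let $F$ be the subgraph of $T$ induced by the safe nodes.

**Step 3 (Search).** Choose a valid path $p$ joining two components of $F$. If there is none, stop and output $T$.

**Step 4 (Merge).** If $T(p)$ has no bottleneck node, combine $T(p)$ and the components of $F$ that it meets into one component, the subtree of $T$ induced by their nodes. Go to Step 3.

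**Step 5 (Exchange).** Otherwise, form a new tree by adding $p$ and deleting an edge of $T(p)$ at a bottleneck node. Further exchanges of a path for an edge may accompany this one, to relieve the endpoints of $p$. Go to Step 1.

The guarantee is a statement about the output. As in the original proof, the rules for selecting paths and exchanges play no part in it, and neither does the running time. We need only three facts about the final $T$ and $F$, each of which can be read off the steps.

- **(F1)** $T\in\mathcal T(S)$. The initial tree contains $S$, only nonsource nodes are ever deleted, and $T$ does not change after the last pruning.
- **(F2)** $F$ is a subgraph of $T$ that contains every safe node and no bottleneck node. This holds after Step 2 and is preserved by Step 4.
- **(F3)** No valid path joins two different components of $F$. This is the stopping rule.

## 4 ALGORITHM ANALYSIS

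We now state the guarantee in its strengthened form.

**Theorem 4.1.** *Let $G$ be a connected graph with edge weights in $[\alpha,\beta]$, where $0<\alpha\le\beta$. For any initial energies and any set $S$ of at least two source nodes, the output $T$ of AMREST spans $S$ and satisfies*

$$R(T)>R(T^*)-\bigl(2\beta+(\beta-\alpha)\Delta(T)\bigr).\tag{1}$$

*Proof.* Given in Appendix A. □

Since $\Delta(T)\le\Delta(G)$, $\alpha>0$, and $I_{\max}\ge I_{\min}$, Equation (1) implies

$$R(T)\ge R(T^*)-\bigl(2\beta+\alpha+(\beta-\alpha)\Delta(G)+I_{\max}-I_{\min}\bigr).\tag{2}$$

This is Theorem 5.1 of Yu and Baek (2017), and it follows whether or not the sink is counted in $I_{\max}$. For equal link costs, Equation (2) bounds the gap by $3\beta+I_{\max}-I_{\min}$, whereas Equation (1) gives a constant.

**Corollary 1.** *In the setting of Theorem 4.1, if $\alpha=\beta$, then $R(T)>R(T^*)-2\beta$ for all initial energies.*

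We close the analysis by showing that Equation (1) cannot be improved once $\Delta(T)\ge3\beta/\alpha$. This result is not used in the proof of Theorem 4.1.

**Theorem 4.2.** *Let $0<\alpha\le\beta$ and $0<\epsilon\le\beta$, and let $d\ge3\beta/\alpha$ be an integer. There are an instance and an initial spanning tree for which AMREST outputs a tree $T$ with $\Delta(T)=d$ and*

$$R(T^*)-R(T)\ge2\beta+(\beta-\alpha)d-\epsilon.$$

*Proof.* Given in Appendix C. □

## 5 CONCLUSION

We have reduced the guarantee of AMREST to one observation. A tree that beats the output by $2\beta+(\beta-\alpha)\Delta(T)$ must have a smaller degree at every node of $T$ outside the final forest. It then contains a valid path between two components of that forest, so the algorithm could not have stopped. The argument recovers the theorem of Yu and Baek in full and removes its dependence on the initial energies.

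## APPENDIXES

## A PROOF OF THEOREM 4.1

We use one fact about trees, which involves neither weights nor energies. It is proved in Appendix B.

**Lemma A.1.** *Let $T,T'\in\mathcal T(S)$, and let $U\subseteq V_T$ be nonempty. If $D(T',u)<D(T,u)$ for every $u\in U$, then some path in $T'-U$ joins two different components of $T-U$.*

Let $T$ and $F$ be the final tree and forest of AMREST. By (F1), $T$ spans $S$. Put $U:=V_T\setminus V_F$. By (F2), $U$ contains every bottleneck node and no safe node. In particular, $U$ is nonempty, because a node attaining $R(T)$ is a bottleneck node. Suppose that Equation (1) fails, that is,

$$R(T^*)\ge R(T)+2\beta+(\beta-\alpha)\Delta(T).\tag{3}$$

This has two consequences.

**(a)** *Every node $v$ of $T^*$ outside $T$ is a candidate.* Since $v$ has an edge in $T^*$ and $\Delta(T)\ge1$, Equation (3) gives

$$I(v)\ \ge\ R(T^*)+\alpha\ \ge\ R(T)+3\beta.$$

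**(b)** *Every $u\in U$ satisfies $D(T^*,u)<D(T,u)$.* Let $d:=D(T,u)\ge1$, and suppose that $D(T^*,u)\ge d$. Then $u$ is a node of $T^*$, and

$$R(T^*)\ \le\ I(u)-\alpha d\ \le\ E(T,u)+(\beta-\alpha)d\ <\ R(T)+2\beta+(\beta-\alpha)\Delta(T),$$

where the last inequality holds because $u$ is not safe. This contradicts Equation (3).

By (b) and Lemma A.1, some path in $T^*-U$ joins two different components of $T-U$. Let $p$ be a shortest such path. No intermediate node of $p$ lies in $T$, since cutting $p$ at that node would give a shorter such path. Hence the intermediate nodes are candidates by (a). The endpoints lie in $V_T\setminus U$, so they are not bottleneck nodes. Thus $p$ is valid.

Finally, $F$ is a subgraph of $T-U$ with the same nodes, so the endpoints of $p$ lie in different components of $F$. This contradicts (F3). □

## B PROOF OF LEMMA A.1

A leaf of $T$ is a source node, so its degree in $T'$ is at least one. Therefore $U$ contains no leaf of $T$.

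Root $T$ at a node of $U$. Delete the nodes of $U$ from both trees one at a time, in order of nondecreasing depth in $T$. In each of the two forests, count the *source components*, that is, the components containing a source node. Both counts start at one. Consider the deletion of a node $u$, and let $d:=D(T,u)\ge2$.

- *In $T$, the count grows by at least $d-2$, and by $d-1$ if $u$ is the root.* Nothing below $u$ has been deleted yet, so the entire subtree of each child of $u$ becomes a component. Each such subtree contains a leaf of $T$, which is a source node. There are $d-1$ children, or $d$ at the root, and only the component that contained $u$ is lost.
- *In $T'$, the count grows by at most $d-2$.* If $u$ lies in no source component, the count does not change. Otherwise, one source component breaks into at most $D(T',u)\le d-1$ pieces.

Hence $T-U$ has more source components than $T'-U$. Pick one source node from each source component of $T-U$. All of these nodes lie in $T'-U$, so two of them lie in the same component of $T'-U$. The path between them in that component is the required path. □

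## C PROOF OF THEOREM 4.2

Construct a tree $T$ as follows. Join a node $b$ to the sink $v_1$ and to nodes $u_1,\dots,u_{d-1}$. At each $u_i$, attach $d-1$ paths $(u_i,x_{ij},y_{ij})$, $j=1,\dots,d-1$. Give all these edges weight $\beta$. Since $d\ge3$, we have $\Delta(T)=d$.

Obtain $G$ by adding all the edges $(v_1,u_i)$ and $(u_i,y_{ij})$, with weight $\alpha$. Let $S=V$, and set

$$I(b)=d\beta,\qquad I(u_i)=(d+2)\beta-\epsilon,\qquad I(x_{ij})=I(y_{ij})=(d+2)\beta.$$

Then $R(T)=E(T,b)=0$ and $E(T,u_i)=2\beta-\epsilon$, and all nodes other than $b$ and the $u_i$ are safe. The components of $F$ are therefore the sink and the edges $(x_{ij},y_{ij})$. No edge of $G$ joins two of them, and there are no candidates. Thus AMREST, started from $T$, outputs $T$.

Now let $T'$ be the spanning tree formed by $(v_1,b)$, the edges $(x_{ij},y_{ij})$, and all the added edges. We have

$$E(T',u_i)=2\beta+(\beta-\alpha)d-\epsilon.$$

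Every other node has residual energy at least $(d-1)\beta$ in $T'$, and this is at least $2\beta+(\beta-\alpha)d$ because $\alpha d\ge3\beta$. Hence $R(T^*)\ge R(T')=2\beta+(\beta-\alpha)d-\epsilon$. □
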